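\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hr}{\mathcal{H}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\Pa}[2]{\mathbf{Pa}^{#1}_{#2}}
\newcommand{\Pre}[1]{\mathbf{Pre}_{#1}}
\newcommand{\NA}{\mathbf{NA}_{Y,X}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}_{\G}}
\newcommand{\cls}[1]{[#1]_{\approx}}

\title{Selective Greedy Equivalence Search Revisited:\\
A Short Proof Using One Moral Graph, and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

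\begin{document}
\maketitle

\begin{abstract}
We give a short proof that Selective Greedy Equivalence Search (SGES)
recovers the generative equivalence class, in the large-sample limit,
with polynomially many score evaluations. Chickering and Meek (2015)
derive this guarantee from their main theorem, which says that some
correct edge deletion always leaves a subgraph, on the two endpoints
and their common descendants, with every hereditary and
equivalence-invariant property of the generative DAG. We show by a
six-node example that this theorem is false as printed. It is true,
for all such properties, if descendants are reached only along paths
that avoid the conditioning set of the deletion. The change has no
effect unless a directed path still joins the two endpoints, and the
polynomial guarantees of SGES hold in full. Our proof consists of one
lemma about walks in a moral graph and one extremal choice of a node
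ordering. It does not use Meek's conjecture, which it proves along the
way.
\end{abstract}

\section{INTRODUCTION}

Greedy Equivalence Search (GES) learns a Bayesian-network structure by
first adding edges and then deleting them. Its deletion phase may have
to score exponentially many operators. The SGES algorithm of
Chickering and Meek (2015) scores only polynomially many, provided
that the generative DAG $\G$ has bounded parent sets, bounded cliques
or bounded v-width. The justification is their
Theorem~2.\footnote{Numbered results of Chickering and Meek (2015)
refer to the expanded version, arXiv:1506.02113.} It asserts that
whenever the search state is an independence map of $\G$ and is not
equivalent to $\G$, some deletion keeps it an independence map and is
{\em $\Pi$-consistent}. Here $\Pi$ is any hereditary and
equivalence-invariant property of $\G$, and consistency means that
$\Pi$ holds afterwards on the endpoints $X,Y$ of the deleted edge
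together with their common descendants.

In this paper, we replace the proof of that theorem with a much
shorter one. We order the nodes so that a leaf of $\G$ comes as late
as possible. From that leaf onward, the edges that an independence map
needs can be read from a single undirected graph. If all the edges
present there were needed, the leaf could be moved later still. So
some edge is not needed, and we delete one whose head is latest.

We do not prove the theorem verbatim, because it has a counterexample.
When $X$ remains an ancestor of $Y$ after the deletion, every
descendant of $Y$ is a common descendant, and $\Pi$ can fail on these
nodes. We prove the theorem for every $\G$, every search state and
every $\Pi$ with one amendment: the directed paths that define common
descendants must avoid the conditioning set of the deletion. We obtain
the printed conclusion whenever no directed path from $X$ to $Y$
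remains, and always when $\Pi$ is a bound on v-width. For bounds on
clique size and on parent-set size, the printed conclusion can fail.
The operators that SGES actually enumerates include all those that the
amended theorem calls for, so the algorithm needs no change.

Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:background} fixes notation. Section~\ref{sec:main}
gives the counterexample, the main theorem and the guarantees for
SGES, and Section~\ref{sec:conclusion} concludes. The complete proof
of the main theorem is in Appendix~\ref{app:proofs}; the two classical
results behind it are stated in Appendix~\ref{app:background}.

\section{RELATED WORK} \label{sec:related}

Meek (1997) conjectured that a DAG can be turned into any of its
independence maps by covered-edge reversals and edge additions.
Ko\v{c}ka et al.\ (2001) settle the case of one extra adjacency.
Chickering (2002) proves the conjecture and deduces the correctness of
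GES. Pe\~na (2011) gives another proof, which corrects a procedure of
Matzkevich and Abramson (1993) and moves nodes through an ordering by
adjacent swaps. Both proofs transform the sparser graph, and neither
addresses the common descendants of a deleted edge.

The closest work is that of Chickering and Meek (2015), who transform
the denser graph. We take three ideas from them: to set aside sinks on
which the two graphs agree (as in Chickering, 2002), to examine a leaf
of $\G$ that is lowest in the other graph, and to look for a deletable
edge as low as possible. They carry these out through six lemmas,
three corollaries and an auxiliary theorem, by splicing active paths
and by calculating with independence axioms that include Composition
and Weak Transitivity. Chickering (2020) later develops a variant of
GES whose scores condition on few variables. We know of no other proof
of the 2015 theorem and of no earlier report of a counterexample.

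Our other tools are also known. The minimal independence map of an
ordering is due to Verma and Pearl (1988). It underlies the
permutation searches of Solus et al.\ (2021) and Lam et al.\ (2022),
whose consistency proofs invoke Chickering's theorem. Our
Equation~\ref{eq:walk} has the form of the path criterion for fill-in
of Rose et al.\ (1976), and part~1 of Lemma~\ref{lem:leaf} is the
usual perfect-elimination property of a filled graph. Squires et al.\
(2020) relate marginalization in a DAG to vertex elimination. They
note that the two differ in general, and that removing a node with no
remaining descendants creates no fill-in. The observation that
shortens our proof is that the two agree for as long as all leaves of
the DAG remain, and that nothing more is needed.

\section{NOTATION AND BACKGROUND} \label{sec:background}

We follow the notation of Chickering and Meek (2015). The domain has
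$n$ nodes. We write $\Pa{\G}{Y}$ for the parents of $Y$ in $\G$,
$\G[\bV]$ for the subgraph induced by $\bV$, and $X \ind Y \mid \bS$
for d-separation in $\G$. A {\em leaf} has no children. The {\em
descendants} of a node are the nodes reached from it by directed
paths, including the node itself. A set is {\em ancestral} if it
contains the parents of its members. A {\em clique} is a set of
pairwise adjacent nodes.

We write $\G \leq \Hr$, and call $\Hr$ an {\em independence map}
(IMAP) of $\G$, if every d-separation of $\Hr$ holds in $\G$. In that
case, nodes that are non-adjacent in $\Hr$ are non-adjacent in $\G$.
We write $\G \approx \Hr$ if also $\Hr \leq \G$, and $\G < \Hr$
otherwise. A {\em v-structure} is a pattern $A \to Z \leftarrow B$
with $A$ and $B$ distinct and non-adjacent. Two DAGs are equivalent
exactly when their skeletons and v-structures agree (Verma and Pearl,
1991), and we use this criterion to extend $\approx$ and $\leq$ to
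partially directed graphs. The criterion is inherited by induced
subgraphs. An edge $X \to Y$ of $\Hr$ is {\em covered} if
$\Pa{\Hr}{Y} = \Pa{\Hr}{X} \cup X$; reversing it gives an equivalent
DAG (Chickering, 1995).

An equivalence class $\cls{\Cp}$ is represented by its {\em CPDAG}
$\Cp$, in which an edge is directed when all members orient it alike
and is undirected otherwise. Nodes joined by an undirected edge are
{\em neighbors}. In a CPDAG, $P \to Q - R$ implies $P \to R$, and the
neighbors of any node induce an undirected chordal graph (Andersson et
al., 1997).

A property of DAGs is {\em EIH} (equivalence invariant and hereditary)
if it passes to equivalent DAGs and to induced subgraphs. Three
examples are $\Pi_{PS}^k$ (no node has more than $k$ parents),
$\Pi_{CL}^k$ (no clique has more than $k$ nodes) and $\Pi_{VW}^k$ (the
v-width is at most $k$). The {\em v-width} is the largest size of a
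clique made up of common children of two non-adjacent nodes.

\subsection{Delete Operators}

Suppose that $\Cp$ contains $X \to Y$ or $X - Y$, and let $\NA$ be the
set of neighbors of $Y$ that are adjacent to $X$. GES has an operator
$Delete(X,Y,\bH)$ for each $\bH \subseteq \NA$ such that
$\overline{\bH} = \NA \setminus \bH$ is a clique. Its {\em
conditioning set} is
$\bS = (\Pa{\Cp}{Y} \cup \overline{\bH}) \setminus X$, and its score
is $Score(Y,\bS) - Score(Y,\bS \cup X)$. These operators simply encode
the single-edge deletions from members of the class.

\begin{lemma} {\bf (Chickering, 2002)} \label{lem:op}
Let $\Hr'$ be obtained by removing an edge $X \to Y$ from a DAG
$\Hr \in \cls{\Cp}$, and let $\bH = \NA \setminus \Pa{\Hr}{Y}$. Then
$Delete(X,Y,\bH)$ is an operator for $\Cp$, its conditioning set is
$\Pa{\Hr'}{Y}$, and its result is the CPDAG of $\Hr'$, in which the
members of $\bH$ are common children of $X$ and $Y$. Every delete
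operator arises in this way.
\end{lemma}

As usual, the score is assumed to be decomposable, score equivalent
and locally consistent. For data sampled independently from a
distribution that is {\em perfect} with respect to $\G$ (its
independences are the d-separations of $\G$), the last assumption
gives the following. With probability tending to one, a delete
operator scores positively if $X \ind Y \mid \bS$ and negatively
otherwise.

\section{SELECTIVE BACKWARD SEARCH} \label{sec:main}

SGES obtains an IMAP of $\G$ from a forward phase that makes
polynomially many score calls; returning the complete graph will do.
It then repeatedly applies the best operator from a selected set of
deletions, until none of them scores positively. The first notion
below is the selection rule of Chickering and Meek, and the second is
our amendment.

\begin{definition} {\bf $\Pi$-Consistent and Weakly $\Pi$-Consistent
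Deletes}\\
Let $Delete(X,Y,\bH)$ have conditioning set $\bS$ and result $\Cp'$.
Let $\bW_0$ be the set of common descendants of $X$ and $Y$ in $\Cp'$,
and let $\bW \subseteq \bW_0$ consist of those reached from both $X$
and $Y$ by directed paths that avoid $\bS$. The operator is {\em
$\Pi$-consistent} if $\Pi$ holds for $\Cp'[X \cup Y \cup \bW_0]$, and
{\em weakly $\Pi$-consistent} if $\Pi$ holds for
$\Cp'[X \cup Y \cup \bW]$.
\end{definition}

By Lemma~\ref{lem:op}, no descendant of $Y$ lies in $\bS$. Hence $\bW$
contains every common child of $X$ and $Y$, and all descendants of
those children.

\subsection{A COUNTEREXAMPLE}

The following proposition contradicts Theorem~2 of Chickering and Meek
(2015).

\begin{proposition} \label{prop:counter}
For $\Pi = \Pi_{CL}^2$, and also for $\Pi = \Pi_{PS}^2$, there are a
DAG $\G$ with property $\Pi$ and a CPDAG $\Cp$ with $\G < \Cp$ such
that no $\Pi$-consistent delete operator for $\Cp$ results in an IMAP
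of $\G$.
\end{proposition}

\begin{figure}[ht]
\centering
$\begin{array}{l|cccccc}
\mbox{(a)} & X & T & Z & Y & A & B \\ \hline
\G  & \emptyset & \emptyset & XT & ZAB & \emptyset & \emptyset \\
\Hr & \emptyset & \emptyset & XT & XTZ & ZY & ZYA
\end{array}$

\bigskip
$\begin{array}{l|ccccccccc}
\mbox{(b)} & X & T & Z & Y & A & B & C & D & E \\ \hline
\G  & \emptyset & \emptyset & XT & ZA & BC & DE & DE
    & \emptyset & \emptyset \\
\Hr & \emptyset & \emptyset & XT & XTZ & ZY & A & AB & BC & BCD
\end{array}$
\caption{The parents of each node in the counterexamples for (a)
$\Pi_{CL}^2$ and (b) $\Pi_{PS}^2$.}
\label{fig:counter}
\end{figure}

\noindent{\bf Proof:} Take $\G$ and $\Hr$ from
Figure~\ref{fig:counter}(a), and let $\Cp$ be the CPDAG of $\Hr$. The
skeleton of $\G$ is a tree, so $\Pi_{CL}^2$ holds. In $\G$, each node
is d-separated by its $\Hr$-parents from the other nodes to its left
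in the figure. Thus $\G \leq \Hr$ (see Lemma~\ref{lem:order}), and
$\G < \Hr$ because the skeletons differ.

The four edges of $\Hr$ out of $X$ and $T$ belong to v-structures. The
four edges from $Z,Y$ to $A,B$ cannot be reversed without creating a
v-structure with $X$. So the members of $\cls{\Cp}$ differ only on
$Z - Y$ and $A - B$.

Removing an edge from a member leaves an IMAP only if the other
parents of its head d-separate its endpoints in $\G$. This rules out
the five pairs that are adjacent in $\G$. It also rules out $ZA$, $ZB$
and $AB$, because the conditioning set contains their common
$\G$-child $Y$. Only $X \to Y$ and $T \to Y$ are left, and by symmetry
we consider $X \to Y$. The conditioning set must contain $Z$, so the
member has $Z \to Y$, and the only v-structure of the result $\Cp'$ is
$X \to Z \leftarrow T$.

Now $X$ is adjacent to none of $Y,A,B$, so $\Cp'$ contains $Z \to Y$,
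$Z \to A$ and $Z \to B$. Acyclicity gives $T \to Y$. Because $T$ is
adjacent to neither $A$ nor $B$, we get $Y \to A$ and $Y \to B$. Thus
$A,B \in \bW_0$, and the clique $\{Y,A,B\}$ violates $\Pi_{CL}^2$.

In Figure~\ref{fig:counter}(b), $\G$ satisfies $\Pi_{PS}^2$, and
$\G < \Hr$ for the same reasons. The members of the class differ only
on $Z - Y$, $B - C$ and $D - E$. Apart from $XY$ and $TY$, the pairs
adjacent in $\Hr$ but not in $\G$ are $ZA$, $BC$ and $DE$. Their
conditioning sets contain the common $\G$-children $Y$, $A$ and $B$,
respectively. So again we may assume that $X \to Y$ is removed from a
member with $Z \to Y$. As before, $\Cp'$ contains $Z \to A$ and
$Y \to A$. These force the edges from $A$ to $B,C$, and then those
from $B,C$ to $D,E$. Hence $\bW_0$ contains the clique $\{B,C,D,E\}$,
in which some node has three parents under any acyclic orientation.
\qed

\medskip
The step that fails in the original proof is Lemma~6 there (``Move
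Lower''), which in example~(a) would produce a deletable edge into $A$
or $B$. Its case analysis assumes that the highest common descendant
of $X$ and $Y$ lies strictly below $Y$. Because of the path
$X \to Z \to Y$, that descendant is $Y$ itself.

\subsection{LARGE-SAMPLE CORRECTNESS}

Our main result provides one operator that serves all properties at
once.

\begin{theorem} \label{th:main}
Let $\G$ be a DAG and $\Cp$ a CPDAG with $\G < \Cp$. There is an
operator $Delete(X,Y,\bH)$ for $\Cp$ whose result $\Cp'$ satisfies
$\G \leq \Cp'$ and for which the following hold.
\begin{enumerate}
\item $\Cp'[X \cup Y \cup \bW] \approx \G[X \cup Y \cup \bW]$. Hence
the operator is weakly $\Pi$-consistent for every EIH property $\Pi$
of $\G$.
\item If $\Cp'$ has no directed path from $X$ to $Y$, then
$\bW = \bW_0$, so the operator is $\Pi$-consistent for every EIH
property $\Pi$ of $\G$.
\item If $\G$ has v-width at most $k$, then the operator is
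$\Pi_{VW}^k$-consistent.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The guarantees for SGES
follow from it by the arguments of Chickering and Meek, which we
include to show that the amendment does not affect them.

\begin{theorem} \label{th:correct}
Let the data be sampled independently from a distribution that is
perfect with respect to $\G$, and let $\Pi$ be an EIH property of
$\G$. Suppose that the backward phase starts from an IMAP of $\G$ and
that its selected set always includes the weakly $\Pi$-consistent
operators. Then, with probability tending to one, it returns the CPDAG
of $\G$.
\end{theorem}

\noindent{\bf Proof:} There are finitely many operators, so we may
assume that each scores positively exactly when $X \ind Y \mid \bS$.
Let $\Hr$ and $\Hr'$ be as in Lemma~\ref{lem:op}, with $\G \leq \Hr$.
If $\G \leq \Hr'$ then $X \ind Y \mid \bS$, since this d-separation
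holds in $\Hr'$. Conversely, given $X \ind Y \mid \bS$, the
Contraction axiom turns condition~(ii) of Lemma~\ref{lem:order} for
$\Hr$ into the same condition for $\Hr'$. So the positive operators
are exactly those that result in an IMAP. By Theorem~\ref{th:main},
the selected set contains one unless $\Cp \approx \G$. Each step
removes an edge, so the search stops, and it stops at the class of
$\G$. \qed

\subsection{COUNTING SCORE EVALUATIONS}

Given a bound $s$, SGES generates the sets
$\bH = (\NA \setminus \bK) \cup \bR$, where $\bK$ is a maximal clique
of $\Cp[\NA]$ and $\bR \subseteq \bK$ has at most $s$ nodes. It skips
$\bK$ if $\NA \setminus \bK$ contains a clique of more than $s$ nodes.

\begin{proposition} \label{prop:count}
For $\Pi \in \{\Pi_{PS}^{s+1}, \Pi_{CL}^{s}, \Pi_{VW}^{s}\}$, this
procedure generates every weakly $\Pi$-consistent operator, so
Theorem~\ref{th:correct} applies to SGES. The backward phase makes
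$O(n^5 (n+1)^s)$ score evaluations.
\end{proposition}

\noindent{\bf Proof:} In $\Cp'$, the members of $\bH$ are common
children of the non-adjacent nodes $X$ and $Y$, so
$\bH \subseteq \bW$. A clique of $s+1$ nodes in $\bH$ would violate
each of the three properties; for the first, its lowest node would
have at least $s+2$ parents. A weakly $\Pi$-consistent operator is
therefore generated from any maximal clique
$\bK \supseteq \overline{\bH}$, with $\bR = \bH \cap \bK$. A chordal
graph on at most $n$ nodes has at most $n$ maximal cliques (Blair and
Peyton, 1993), and each gives at most $(n+1)^s$ sets $\bR$. There are
at most $n^2$ pairs $(X,Y)$, at most $n^2$ steps, and two evaluations
per operator. \qed

\section{CONCLUSION} \label{sec:conclusion}

We have shown that the guarantees of SGES rest on a simple fact: once
all leaves of a DAG are among the variables of a query, d-separation
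is ordinary separation in one fixed moral graph. This fact shows both
that a deletable edge exists and that the last such edge has the
structure SGES needs. The printed common-descendants condition asks
for too much. Restricting it to paths that avoid the conditioning set
makes the theorem true for every EIH property and leaves the
polynomial guarantees intact.

\appendix
\section*{Appendices}

Appendix~\ref{app:background} states two textbook results, and
Appendix~\ref{app:proofs} derives Theorem~\ref{th:main} from them.

\section{Additional Background} \label{app:background}

\subsection{Orderings and Required Edges}

An ordering $\prec$ of the nodes is {\em consistent} with a DAG if
parents precede their children. Let $\Pre{Z}$ be the set of nodes that
precede $Z$. For $A \prec Z$, we say that the edge $A \to Z$ is {\em
required}, and write $A \Rightarrow Z$, if $A$ and $Z$ are {\em not}
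d-separated in $\G$ by $\Pre{Z} \setminus A$. This relation depends
only on $\G$ and $\prec$, and $\prec$ need not be consistent with
$\G$.

\begin{lemma} {\bf (Verma and Pearl, 1988; Pearl, 1988)}
\label{lem:order}
If $\prec$ is consistent with the DAG $\Hr$, the following are
equivalent: (i) $\G \leq \Hr$; (ii)
$Z \ind \Pre{Z} \setminus \Pa{\Hr}{Z} \mid \Pa{\Hr}{Z}$ for every
node $Z$; (iii) $\Hr$ contains every required edge.
\end{lemma}

The equivalence of (i) and (ii) is that of the global and ordered
Markov properties. Condition~(ii) gives (iii) by Weak Union, and (iii)
gives (ii) by Intersection.

\subsection{Moral Graphs}

The {\em moral graph} of a DAG is the undirected graph that joins two
nodes when they are adjacent or have a common child.

\begin{lemma} {\bf (Lauritzen et al., 1990)} \label{lem:moral}
Let $\bV$ be the smallest ancestral set of $\G$ that contains $A$, $Z$
and $\bS$. Then $A \ind Z \mid \bS$ if and only if every walk from $A$
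to $Z$ in the moral graph of $\G[\bV]$ meets $\bS$.
\end{lemma}

\section{Proofs} \label{app:proofs}

\subsection{Intermediate Result: ``The Last-Leaf Lemma''}

Let $\bV$ be a non-empty initial segment of $\prec$ that is ancestral
in $\G$, and let $L$ be the last leaf of $\G[\bV]$ under $\prec$. We
call a node {\em late} if it lies in $\bV$ and does not precede $L$.

\begin{lemma} \label{lem:leaf}
With this notation:
\begin{enumerate}
\item If $B$ and $Z$ are late, $A \prec B$, $A \Rightarrow Z$ and
$B \Rightarrow Z$, then $A \Rightarrow B$.
\item If $N \in \bV$ immediately follows $L$ and
$A \Rightarrow L \Rightarrow N$, then $A \Rightarrow N$.
\item If $L$ is the last node of $\bV$, then $A \Rightarrow L$ exactly
when $A \in \Pa{\G}{L}$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof:} Let $\M$ be the moral graph of $\G[\bV]$. If $Z$
is late, then $\Pre{Z} \cup Z$ lies in $\bV$ and contains every leaf
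of $\G[\bV]$, so the smallest ancestral set containing it is $\bV$. By
Lemma~\ref{lem:moral}, for late $Z$ and $A \prec Z$,
\begin{equation} \label{eq:walk}
A \Rightarrow Z \quad\mbox{if and only if}\quad
\M \mbox{ has a walk from $A$ to $Z$ that avoids }
\Pre{Z} \setminus A .
\end{equation}
Also, because $L$ is a leaf, the nodes adjacent to it in $\M$ are
exactly its $\G$-parents, and these form a clique of $\M$.

For part~1, join the two walks at $Z$. The result runs from $A$ to $B$
and avoids $\Pre{B} \setminus A$.

For part~2, join the two walks at $L$. The result runs from $A$ to $N$
and avoids $\Pre{L} \setminus A$. The nodes just before and after any
visit to $L$ are equal or adjacent, so we can skip each such visit.
The walk then avoids $\Pre{N} \setminus A$.

For part~3, the walk in Equation~\ref{eq:walk} can use only $A$ and
$L$, so it exists exactly when they are adjacent in $\M$. \qed

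\subsection{Intermediate Result: ``The Last-Edge Theorem''}

\begin{theorem} \label{th:edge}
Let $\G < \Cp$. There are a DAG $\Hr \in \cls{\Cp}$, an edge $X \to Y$
of $\Hr$ and a set $\bV$ containing $X$ and $Y$, such that removing
the edge gives a DAG $\Hr'$ for which:
\begin{enumerate}
\item[(a)] $\G \leq \Hr'$;
\item[(b)] $\bV$ is ancestral in both $\G$ and $\Hr'$, and each node
outside $\bV$ has the same parents in both;
\item[(c)] $\Hr'$ has no v-structure $A \to Z \leftarrow B$ in which
$Z \in \bV$ and $B$ is a descendant of $Y$.
\end{enumerate}
\end{theorem}

\noindent{\bf Proof:} Consider the triples $(\Hr,\prec,\bV)$ in which
$\Hr \in \cls{\Cp}$, the ordering $\prec$ is consistent with $\Hr$,
the set $\bV$ is an initial segment of $\prec$ that is ancestral in
$\G$, and each node outside $\bV$ has the same parents in $\G$ and
$\Hr$. Such triples exist, since $\bV$ may contain all nodes. In each
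of them $\bV$ is non-empty, since $\Hr \neq \G$. Choose a triple with
$\bV$ as small as possible and, subject to that, with the last leaf
$L$ of $\G[\bV]$ in as late a position as possible.

We claim that some edge of $\Hr$ into a late node is not required.
Suppose otherwise. Then, by Lemma~\ref{lem:order}, the $\Hr$-parents
of each late node $Z$ are exactly the nodes $A$ with
$A \Rightarrow Z$. If $L$ is the last node of $\bV$, part~3 of
Lemma~\ref{lem:leaf} lets us replace $\bV$ with $\bV \setminus L$,
contradicting our choice. So let $N \in \bV$ immediately follow $L$.
If $\Hr$ contains $L \to N$, this edge is covered: every other parent
of $N$ is a parent of $L$ by part~1, and every parent of $L$ is a
parent of $N$ by part~2. Reverse the edge if it is present, and in
either case swap $L$ and $N$ in the ordering. This gives a triple with
the same $\bV$ and with $L$ one position later, again a contradiction.

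Now let $Y$ be the last node of $\bV$ that has an incoming edge
$X \to Y$ in $\Hr$ that is not required. By the claim, $Y$ is late.
Remove this edge. The result $\Hr'$ still contains every required
edge, which gives~(a), and (b) holds by the definition of a triple.
For~(c), let $A$ and $B$ be distinct $\Hr'$-parents of $Z \in \bV$,
with $B$ a descendant of $Y$. Then $Y \preceq B \prec Z$, so both
edges into $Z$ are required, and the later of $A$ and $B$ is late. By
part~1 of Lemma~\ref{lem:leaf}, a required edge joins $A$ and $B$, so
they are adjacent in $\Hr'$. \qed

\medskip
The same argument proves Meek's conjecture, although we do not need it
below.

\begin{corollary} {\bf (Chickering, 2002)}
If $\G \leq \Hr_0$, then $\Hr_0$ can be transformed into $\G$ by
covered-edge reversals and edge deletions, with every intermediate DAG
an IMAP of $\G$.
\end{corollary}

\noindent{\bf Proof:} Consider the DAGs reachable from $\Hr_0$ by
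covered-edge reversals. If $\G$ is not among them, the preceding proof
applies with this set in place of $\cls{\Cp}$, and gives a deletion
that leaves an IMAP. Now use induction on the number of edges. \qed

\subsection{Main Result: Proof of Theorem~\ref{th:main}}

Take $X \to Y$, $\bV$ and $\Hr'$ from Theorem~\ref{th:edge}.
Lemma~\ref{lem:op} gives an operator with conditioning set
$\bS = \Pa{\Hr'}{Y}$ whose result $\Cp'$ is the CPDAG of $\Hr'$.
By~(a), $\G \leq \Cp'$. Every directed path of $\Cp'$ is a directed
path of $\Hr'$.

\medskip\noindent{\em Part 1.} We first show that $\bW$ is disjoint
from $\bV$. If not, let $Z$ be the first node of $\bV$, in an ordering
consistent with $\Hr'$, that is reached in $\Hr'$ from both $X$ and
$Y$ by directed paths that avoid $\bS$. We have $Z \neq X$ because
$\Hr$ is acyclic, and $Z \neq Y$ because all $\Hr'$-parents of $Y$ lie
in $\bS$. So the path from $X$ ends with an edge $A \to Z$, and the
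path from $Y$ ends with an edge $B \to Z$. By~(b), $A$ and $B$ lie in
$\bV$, and by~(c) they are equal or adjacent. Either way, one of them
is reached from both $X$ and $Y$ by directed paths that avoid $\bS$,
which contradicts the choice of $Z$.

By~(b), the edges into $\bW$ are therefore the same in $\G$ and
$\Hr'$, and neither graph has an edge from $\bW$ to $X$ or $Y$. The
nodes $X$ and $Y$ are non-adjacent in $\Hr'$, and so also in $\G$.
Hence
\[
\G[X \cup Y \cup \bW] \;=\; \Hr'[X \cup Y \cup \bW]
\;\approx\; \Cp'[X \cup Y \cup \bW].
\]
An EIH property of $\G$ holds for the left-hand graph by heredity, and
for the right-hand graph by equivalence invariance.

\medskip\noindent{\em Part 2.} No directed path from $Y$ meets $\bS$.
Suppose that a directed path from $X$ in $\Cp'$ ends with $P \to Q$,
where $Q \in \bS$. Then $\Cp'$ contains either $Q \to Y$, or $Q - Y$
and hence $P \to Y$. In both cases $\Cp'$ has a directed path from $X$
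to $Y$. If there is no such path, therefore, $\bW = \bW_0$.

\medskip\noindent{\em Part 3.} In $\Hr'[X \cup Y \cup \bW_0]$, let
$\bK$ be a clique of common children of two non-adjacent nodes. At
least one of the two differs from $X$ and so is a descendant of $Y$.
By~(c), $\bK$ is disjoint from $\bV$. By~(a) and~(b), the two nodes
are non-adjacent in $\G$ and $\bK$ is a clique of their common
children there, so $|\bK| \leq k$. Thus $\Pi_{VW}^k$ holds for
$\Hr'[X \cup Y \cup \bW_0] \approx \Cp'[X \cup Y \cup \bW_0]$. \qed

\end{document}
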